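# Gated Stacks Revisited: Jacobian Spectra via One Mean and One Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-connections carry the hidden state of a transformer on $n$ parallel streams, which input-dependent gates read, write and mix. The gated-stack theorem of Sengupta, Wang and Brunswic computes the first spectral moment of such a network, bounds it below at every depth, and limits how far the gate derivatives can move the spectrum. We give a shorter, self-contained proof. It consists of: (i) one Kronecker identity for the moment; (ii) Jensen's inequality for the lower bound; and (iii) one chain rule and one dimension count for the gates. The proof also gives more. The lower bound holds for correlated branches, and the gate bound improves by a factor of two, which makes it sharp.

## 1 Introduction

The trainability of a deep network is closely tied to the singular values of its input–output Jacobian (Saxe et al., 2014; Pennington et al., 2017). Skip-connections are the standard way to keep these values under control (He et al., 2016; Tarnowski et al., 2019).

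**Hyper-connections.** Zhu et al. (2024) widen the hidden state to $n$ streams of width $p$. A block with branch $F$ acts on $x\in\mathbb R^{n\times p}$ by
$$x\mapsto H_{\rm res}\,x+u\,F(v^\top x)^\top. \tag{1}$$
The mixer $H_{\rm res}$, the write vector $u$ and the read vector $v$ are the *gates*. They are computed from a few *logits*, which depend on $x$. Manifold-constrained hyper-connections (mHC; Xie et al., 2025) take $H_{\rm res}$ bistochastic.

**The gated-stack theorem.** Sengupta, Wang and Brunswic (2026), henceforth SWB, study the Jacobian of a stack of such blocks. They do not label one theorem as the main one. We take it to be their Theorem 2.2 (*Gated stacks*), which treats the actual block (1) and contains the nested moment formula and the $1/n$ lower bound announced in their introduction.

We know of no proof other than theirs. It derives the lower bound from the moment formula, by propagating positivity through a composition of Kraus maps. It derives the gate bound by following a low-rank error through each block, then through the product, then into the Gram matrix, where it invokes a rank inequality.

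**Open questions.** That proof prompts two questions:

1. *Does the lower bound need the moment formula, or any positivity argument?*
2. *Must the gate derivatives be followed through the network?*

**Contributions.** The answer to both is no. **First**, the mean of the Jacobian is the product of the mixers, and the lower bound follows in one line. **Second**, we regard the logits of all blocks as a single extra input of the network. One dimension count then gives the gate bound with the optimal constant (Theorem 2.1). **Third**, for bistochastic mixers the same use of the mean bounds the full Jacobian, gate derivatives included (Proposition 2.2). Finally, we give short proofs of SWB's other two headline results, on collapse and on the training budget (Section 2.3).

## 2 Jacobian Spectrum of a Gated Stack

**Model.** The state lies in $\mathbb R^{n_q}\otimes\mathbb R^p\cong\mathbb R^N$, where $N=n_qp$. Here $n_q=n$ for one token and $n_q=Tn$ for $T$ tokens. There are $S$ blocks,
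$$x_\ell=f_\ell(x_{\ell-1},\theta_\ell),\qquad \theta_\ell=g_\ell(x_{\ell-1})\in\mathbb R^{r_\ell},$$
where $\theta_\ell$ holds the gate logits. The maps $f_\ell,g_\ell$ are differentiable at the points visited. Put $r=\sum_\ell r_\ell$.

Let $\Psi(x,\theta)$ be the output of the stack when all the logits $\theta\in\mathbb R^r$ are supplied from outside. Let $\theta(x)$ be the logits computed by the forward pass from $x$. The *full Jacobian* $J_{\rm f}$ is the derivative of the network $x\mapsto\Psi(x,\theta(x))$. The *frozen-gate Jacobian* is
$$J_{\rm s}=\partial_x\Psi=Y_S\cdots Y_1,\qquad Y_\ell=\partial_xf_\ell,$$
evaluated along the same pass.

**Random branches.** For the moment statements, SWB model the frozen blocks as
$$Y_\ell=A_\ell\otimes I_p+\sum_{m\ge1}R_{\ell m}\otimes X_{\ell m}. \tag{2}$$
The sum is finite. The mixers $A_\ell$ and routings $R_{\ell m}$ are deterministic. The *pieces* $X_{\ell m}$ are centred, square-integrable $p\times p$ matrices, and different blocks are independent. We assume
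$$\mathbb E[X_{\ell m}^\top X_{\ell m'}]=\Theta_{\ell,mm'}I_p. \tag{3}$$
SWB assume $\mathbb E[(X_{\ell m})_{ij}(X_{\ell m'})_{kl}]=\Theta_{\ell,mm'}\delta_{ik}\delta_{jl}/p$, which gives (3) on summing over $i=k$. Define
$$\eta_\ell(b)=\sum_{m,m'\ge1}\Theta_{\ell,mm'}R_{\ell m}^\top bR_{\ell m'},\qquad \mathcal T_\ell(b)=A_\ell^\top bA_\ell+\eta_\ell(b).$$
The stream map is $B=A_S\cdots A_1$. The first moment is $m_1=\frac1N\mathbb E\operatorname{tr}J_{\rm s}^\top J_{\rm s}=\frac1N\mathbb E\|J_{\rm s}\|_F^2$.

An *MLP branch* has one piece, with $R=uv^\top$ and $X=DW$. The entries of $W$ are independent and centred, with variance $\sigma_w^2/p$. The diagonal mask $D$ is independent of $W$, and $\sigma^2=\sigma_w^2\,\mathbb E\operatorname{tr}(D^2)/p$ is finite. Appendix A checks (3) for the other branches of SWB.

### 2.1 The gated block

**Theorem 2.1 (Gated stacks).**

(i) *Under (2) and (3), at every width,*
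$$\mathbb E[J_{\rm s}^\top J_{\rm s}]=\mathcal T_1\circ\cdots\circ\mathcal T_S(I_{n_q})\otimes I_p.$$
*An MLP branch satisfies these hypotheses, with $\eta(b)=\sigma^2(u^\top bu)\,vv^\top$.*

(ii) *Under (2), $m_1\ge\|B\|_F^2/n_q$. In particular, $m_1\ge1/n_q$ if every $A_\ell$ fixes $\mathbf 1$.*

(iii) *For every choice of weights, the eigenvalue distribution functions of $J_{\rm f}^\top J_{\rm f}$ and $J_{\rm s}^\top J_{\rm s}$ differ everywhere by at most $r/N$.*

This contains SWB's theorem, which assumes uncorrelated pieces in (ii) and has $2r/N$ in (iii).

*Proof.* (i) Count the skip as piece number $0$, with $R_0=A$ and $X_0=I_p$. The other pieces are centred, so $\mathbb E[X_0^\top X_m]=0$ for $m\ge1$. For each block and each deterministic $b$,
$$\mathbb E[Y^\top(b\otimes I_p)Y]=\sum_{m,m'\ge0}R_m^\top bR_{m'}\otimes\mathbb E[X_m^\top X_{m'}]=\mathcal T(b)\otimes I_p.$$
Use this to integrate the independent blocks $Y_S,\dots,Y_1$, in that order, out of $Y_1^\top\cdots Y_S^\top Y_S\cdots Y_1$. For an MLP branch, $\mathbb E[DW]=0$, $R^\top bR=(u^\top bu)vv^\top$, and
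$$\mathbb E(W^\top D^2W)_{jl}=\sum_i\mathbb E[D_{ii}^2]\,\mathbb E[W_{ij}W_{il}]=\sigma^2\delta_{jl}.$$

(ii) By independence, $\mathbb EJ_{\rm s}=B\otimes I_p$. Jensen's inequality gives
$$Nm_1=\mathbb E\|J_{\rm s}\|_F^2\ge\|\mathbb EJ_{\rm s}\|_F^2=p\,\|B\|_F^2.$$
If every mixer fixes $\mathbf 1$, so does $B$, and then $\|B\|_F\ge1$.

(iii) Let $G\in\mathbb R^{r\times N}$ be the derivative of $x\mapsto\theta(x)$. The chain rule reads $J_{\rm f}=J_{\rm s}+(\partial_\theta\Psi)\,G$.

Fix $\lambda\in\mathbb R$. Let $U_{\rm f}$ and $U_{\rm s}$ be the spans of the eigenvectors of $J_{\rm f}^\top J_{\rm f}$ and $J_{\rm s}^\top J_{\rm s}$, respectively, with eigenvalue at most $\lambda$. A nonzero $\xi\in U_{\rm f}\cap U_{\rm s}^\perp$ satisfies
$$\|J_{\rm f}\xi\|^2\le\lambda\|\xi\|^2<\|J_{\rm s}\xi\|^2,$$
so $G\xi\ne0$. Thus $G$ is injective on $U_{\rm f}\cap U_{\rm s}^\perp$, and
$$r\ge\dim(U_{\rm f}\cap U_{\rm s}^\perp)\ge\dim U_{\rm f}-\dim U_{\rm s}.$$
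Exchange the two Jacobians and divide by $N$. ∎

Table 1 compares the two proofs. The gain is in (ii) and (iii); part (i) is SWB's computation written as one identity.

**Table 1.** Steps of the two proofs.

| Part | SWB | Theorem 2.1 |
|---|---|---|
| (i) | branch covariance; vanishing cross terms; composition | one identity, iterated |
| (ii) | part (i); positivity of Kraus maps; induction on $\mathbf 1^\top\mathcal T(b)\mathbf 1$; comparison of trace, top eigenvalue and Rayleigh quotient | Jensen's inequality |
| (iii) | chain rule in each block; rank of a difference of products; rank of a difference of Gram matrices; a separate rank inequality for symmetric matrices | one chain rule; one dimension count |

We note three consequences.

- *Both bounds are sharp.* For (ii), take zero noise and $A_\ell=\mathbf 1\mathbf 1^\top/n_q$. For (iii), take $S\le p$ blocks (1) with $H_{\rm res}=I$ and constant branch $F_\ell^\top\equiv e_\ell^\top$. Let $\theta_\ell\in\mathbb R^n$ be column $\ell$ of the state, and let $u=2\,\mathrm{sig}(\theta_\ell)$, with $\mathrm{sig}$ the entrywise logistic function. Then $J_{\rm s}=I$, while $J_{\rm f}$ is diagonal with $nS=r$ entries above $1$ and the rest equal to $1$. At $\lambda=1$ the distribution functions differ by $r/N$.

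- *The lower bound does not decay with sequence length.* If each of $T$ tokens has its own mixers fixing $\mathbf 1$, then $B$ has $T$ diagonal blocks, each of Frobenius norm at least $1$. So $m_1\ge1/n$, in place of $1/(Tn)$.

- *The gate bound reaches deeper stacks.* In (iii), $\theta_\ell$ may be any list of numbers through which the gates act differentiably. SWB's orthogonal block needs only a skew matrix and two vectors of fixed sum, that is, $\binom n2+2(n-1)$ numbers. For $n=4$ and $p=512$, this recount and the factor of two give $12S/2048$, which is below $1$ up to $S=170$. Their bound $96S/2048$ is below $1$ up to $S=21$.

### 2.2 Live gates

Part (iii) does not bound the first moment of $J_{\rm f}$. The argument for (ii) does, because it needs no covariance. Suppose each branch ends with a linear map, as attention and two-layer MLPs do. If $w_\ell=(w_{\ell k})_k$ lists the entries of that map, the block has the form
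$$x_\ell=\bigl(A_\ell(x_{\ell-1})\otimes I_p\bigr)x_{\ell-1}+\sum_kw_{\ell k}\,h_{\ell k}(x_{\ell-1}). \tag{4}$$
The maps $h_{\ell k}$ contain the read and write gates, the activations and the attention scores. We hold the input and all other parameters fixed.

**Proposition 2.2 (Lower bound with live gates).** *In (4), let $w_1,\dots,w_S$ be independent and centred, and let $\mathbf 1^\top A_\ell(x)=\mathbf 1^\top$ for all $x$ and $\ell$. Suppose $A_\ell$ and $h_{\ell k}$ are almost surely differentiable at the points visited. Then $\frac1N\mathbb E\|J_{\rm f}\|_F^2\ge1/n_q$ at every depth and width.*

Appendix B proves this by applying Jensen's inequality to the sum of the streams. No mask is assumed independent of the weights.

### 2.3 Collapse and training budget

We turn to Theorems 1.2 and 2.3 of SWB. Here $n\ge2$, and the proofs are in Appendix C.

**Proposition 2.3 (Bistochastic collapse).** *If the $A_\ell$ are $n\times n$ bistochastic matrices with all entries at least $a>0$, then*
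$$\|B-\tfrac1n\mathbf 1\mathbf 1^\top\|_2\le(1-na)^S\le(1-2a)^S.$$

A mixer has *gap* $\Delta$ if it is the Sinkhorn normalisation of the entrywise exponential of $\Delta I+t\mathbf 1\mathbf 1^\top$ for some $t$. A product of $S$ mixers is *stable* if $\Lambda=-\log\sigma_{\min}(B|_{\mathbf 1^\perp})$ is less than $1$. For $\Delta>0$, put
$$c(\Delta)=-\log\Bigl(1-\frac n{e^\Delta+n-1}\Bigr),\qquad \Delta^*=\log\Bigl(\frac n{1-e^{-1/S}}-(n-1)\Bigr).$$

**Proposition 2.4 (Stability criteria).** *Consider mixers of positive gap.*

(i) *Sinkhorn normalisation ends after one pass. A product of $S$ mixers of gap $\Delta$ has $\Lambda=Sc(\Delta)$, and is stable if and only if $\Delta>\Delta^*$.*

(ii) *Let the common gap start at $\Delta_0$ and obey $d\Delta/d\gamma=-\lambda_{\rm wd}\Delta-\mathsf d$ along the training budget $\gamma$, with constant drive $\mathsf d$ and decay $\lambda_{\rm wd}\ge0$. Put $\kappa=\lambda_{\rm wd}\Delta^*+\mathsf d$. If $\Delta_0\le\Delta^*$ and $\kappa\ge0$, the product is never stable. If $\Delta_0>\Delta^*$, it is stable exactly for $\gamma<\gamma^*$. Here $\gamma^*=\infty$ when $\kappa\le0$, and otherwise*
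$$\gamma^*=\frac{\Delta_0-\Delta^*}{\mathsf d}\quad(\lambda_{\rm wd}=0),\qquad \gamma^*=\frac1{\lambda_{\rm wd}}\log\frac{\Delta_0+\mathsf d/\lambda_{\rm wd}}{\Delta^*+\mathsf d/\lambda_{\rm wd}}\quad(\lambda_{\rm wd}>0).$$

(iii) *Let the gaps $\Delta_\ell(x)$ depend on the input, with finite mean $\bar\Delta$ over blocks and inputs. Then $\mathbb E_x\Lambda(x)\ge Sc(\bar\Delta)$. If $\bar\Delta$ moves as in (ii), the averaged exponent therefore reaches $1$ no later than the static one.*

## 3 Related Work

**Hyper-connections.** The model, the moment formula and the statements reproved here are due to SWB. They also observe that the sum of the streams evolves as a single-stream residual network, as do Li, Sha and Yang (2026, Theorem 3.1). Proposition 2.2 rests on this observation.

**Low-rank perturbations.** Intersecting spectral subspaces is the classical argument behind the Weyl and Courant–Fischer theorems (Ikebe et al., 1987). It is also known that a rank-$r$ change of a matrix moves at most $r$ singular values across a threshold (Thompson, 1976; Bai and Silverstein, 2010, Theorem A.44). The count in (iii) is a proof of that fact, written out in full. We apply it once, to the logits of the whole network.

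**Residual networks at initialisation.** Marion et al. (2025) use the martingale structure of ordinary residual networks, together with forward-mode differentiation, to control hidden states and gradients. Our use of the mean is an elementary instance of the same idea.

**Products of bistochastic matrices.** The rate $1-na$ is due to Doeblin's argument. Li, Sha and Yang (2026, Theorem 3.2) prove it for mHC by splitting off the uniform matrix and using that bistochastic matrices are nonexpansive. Our proof merges this splitting with Schur's test into one inequality.

## 4 Limitations

**Scope.** We do not treat SWB's compact-monoid bound, their limiting spectral law or its first variation. Unlike theirs, our proofs have not been formalised in Lean.

**Assumptions.** The exact formula in Theorem 2.1(i) keeps SWB's independence assumptions. Proposition 2.2 does not cover a normalisation applied to the streams after each block.

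Proposition 2.4 makes explicit two restrictions that SWB's statement needs. Gaps must be positive: for $n=2$, a very negative gap gives almost a permutation, which is stable. Also, a run with $\Delta_0\le\Delta^*$ and $\kappa<0$ eventually becomes stable, so that case is excluded.

## 5 Conclusion

The gated-stack theorem follows from a Kronecker identity, Jensen's inequality and a dimension count. The shorter proof drops the hypothesis of uncorrelated pieces and gives the optimal gate constant. For bistochastic mixers, its lower bound extends to the Jacobian with live gates.

## References

- Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
- He, K., Zhang, X., Ren, S. and Sun, J. Deep residual learning for image recognition. CVPR, 2016.
- Ikebe, Y., Inagaki, T. and Miyamoto, S. The monotonicity theorem, Cauchy's interlace theorem, and the Courant–Fischer theorem. *Amer. Math. Monthly* 94, 1987.
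- Li, X., Sha, Z. and Yang, C. The Birkhoff geometry of manifold-constrained hyper-connections: two channels, vertex viscosity, and Sinkhorn as a retraction. arXiv:2610.06653, 2026.
- Marion, P., Fermanian, A., Biau, G. and Vert, J.-P. Scaling ResNets in the large-depth regime. *JMLR* 26, 2025.
- Pennington, J., Schoenholz, S. and Ganguli, S. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS, 2017.
- Saxe, A., McClelland, J. and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- Sengupta, B., Wang, J. and Brunswic, L. JPmHC: Dynamical isometry via orthogonal hyper-connections. arXiv:2602.18308, 2026.
- Tarnowski, W., Warchoł, P., Jastrzębski, S., Tabor, J. and Nowak, M. Dynamical isometry is achieved in residual networks in a universal way for any activation function. AISTATS, 2019.
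- Thompson, R. C. The behavior of eigenvalues and singular values under perturbations of restricted rank. *Linear Algebra Appl.* 13, 1976.
- Xie, Z. et al. mHC: Manifold-constrained hyper-connections. arXiv:2512.24880, 2025.
- Zhu, D. et al. Hyper-connections. arXiv:2409.19606, 2024.

## A The covariance of general branches

Let $W$ have independent centred entries of variance $s$, and let $M$ be integrable and independent of $W$. Expanding entries gives
$$\mathbb E[W^\top MW]=s\,\mathbb E[\operatorname{tr}M]\,I. \tag{5}$$

**Isotropic noise.** Cut an $np\times np$ matrix with independent centred entries of variance $\sigma^2/(np)$ into $n^2$ blocks of size $p\times p$. Route them by the matrix units. Then (3) holds with $\Theta=(\sigma^2/n)I$, and $\eta(b)=\sigma^2\frac{\operatorname{tr}b}{n}I_n$.

**Token-wise FFN and attention.** Let $X_m=W_{\rm out}D_mW_{\rm in}$, with hidden width $k$ and square-integrable diagonal $D_m$. Let $W_{\rm in}$ and $W_{\rm out}$ have independent centred entries of variances $\sigma_{\rm in}^2/p$ and $\sigma_{\rm out}^2/k$. Suppose the two matrices and the family $(D_m)$ are independent. The pieces are centred, and two uses of (5) give (3) with
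$$\Theta_{mm'}=\sigma_{\rm in}^2\sigma_{\rm out}^2\,\tfrac1k\,\mathbb E\operatorname{tr}(D_mD_{m'}).$$
For a token-wise FFN, $D_m$ is the mask of token $m$. For attention with frozen patterns, $D_m$ projects onto the coordinates of head $m$, so $\Theta_{mm'}=\sigma_{\rm in}^2\sigma_{\rm out}^2\,\delta_{mm'}/n_{\rm head}$.

## B The first moment with live gates

*Proof of Proposition 2.2.* Put $\Sigma=\mathbf 1^\top\otimes I_p$. Identically in the input $x_0$, (4) gives
$$\Sigma x_\ell=\Sigma x_{\ell-1}+\sum_kw_{\ell k}\,\Sigma h_{\ell k}(x_{\ell-1}).$$
Hence $Z_\ell=\Sigma\,\partial x_\ell/\partial x_0$ satisfies $Z_\ell=Z_{\ell-1}+\sum_kw_{\ell k}M_{\ell k}$, where $Z_{\ell-1}$ and the matrices $M_{\ell k}$ depend only on $w_1,\dots,w_{\ell-1}$.

Jensen's inequality in $w_\ell$, followed by Tonelli's theorem, gives $\mathbb E\|Z_\ell\|_F^2\ge\mathbb E\|Z_{\ell-1}\|_F^2$ in $[0,\infty]$. Since $Z_0=\Sigma$, $Z_S=\Sigma J_{\rm f}$ and $\|\Sigma\|_2^2=n_q$,
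$$n_q\,\mathbb E\|J_{\rm f}\|_F^2\ge\mathbb E\|Z_S\|_F^2\ge\|\Sigma\|_F^2=N.\qquad∎$$

## C Collapse and stability of bistochastic mixers

*Proof of Proposition 2.3.* Let $A$ be one of the mixers. For unit vectors $x,y$ with $x\perp\mathbf 1$,
$$y^\top Ax=\sum_{i,j}(A_{ij}-a)\,y_ix_j\le\sum_{i,j}(A_{ij}-a)\,\frac{y_i^2+x_j^2}2=1-na.$$
So each mixer fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself with norm at most $1-na$. Multiplying gives the claim. ∎

*Proof of Proposition 2.4.* (i) One row normalisation gives
$$\frac{(e^\Delta-1)I+\mathbf 1\mathbf 1^\top}{e^\Delta+n-1}.$$
This matrix is symmetric, hence bistochastic. It acts on $\mathbf 1^\perp$ as the scalar $e^{-c(\Delta)}$, so exponents add along a product. The definition of $c$ can be rewritten as
$$(e^{c(\Delta)}-1)(e^\Delta-1)=n.$$
Thus $c$ is a decreasing involution of $(0,\infty)$, and $c(\Delta)<1/S$ holds exactly when $\Delta>c(1/S)=\Delta^*$.

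(ii) The solution of the linear equation satisfies
$$e^{\lambda_{\rm wd}\gamma}\bigl(\Delta(\gamma)-\Delta^*\bigr)=\Delta_0-\Delta^*-\kappa\int_0^\gamma e^{\lambda_{\rm wd}s}\,ds.$$
By (i), stability means that the right side is positive. This never happens if $\Delta_0\le\Delta^*$ and $\kappa\ge0$. It always happens if $\Delta_0>\Delta^*$ and $\kappa\le0$. If $\Delta_0>\Delta^*$ and $\kappa>0$, the right side decreases strictly and vanishes at the stated $\gamma^*$.

(iii) The inequality $y\ge c(\Delta)$ is equivalent to
$$e^{-\Delta}+e^{-y}+(n-1)e^{-\Delta-y}\le1.$$
The left side is convex in $(\Delta,y)$, so $c$ has a convex epigraph. By (i), $\Lambda(x)=\sum_\ell c(\Delta_\ell(x))$. Jensen's inequality gives $\mathbb E_x\Lambda(x)\ge Sc(\bar\Delta)$, which is at least $1$ when $\bar\Delta\le\Delta^*$. ∎
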